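# A ONE-ESTIMATE PROOF OF THE MONOTONIC BOUNDS FOR UNDISCOUNTED SUCCESSIVE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a Markovian decision model with finitely many states and actions and arbitrary chain structure, Hordijk and Tijms showed that successive approximations enclose both the maximal average return and the average return of the current policy between monotonic bounds. We prove their theorem in full from one estimate on a modified reward. Averaging the estimate over time gives the bounds, and maximizing it over the actions gives their monotonicity. The ingredients are classical. The simplification is that the two assertions no longer need separate estimates.

&nbsp;

Consider a system with states $1,\dots,N$ which is controlled at times $t=1,2,\dots$. In state $i$ a finite nonempty set $A(i)$ of actions is available. Action $a$ earns $r(i,a)$ and, whatever happened before, leads to state $j$ with probability $p_{ij}(a)$, where $\sum_j p_{ij}(a)=1$.

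Write $X_t$ and $\Delta_t$ for the state and the action at time $t$. A policy $R$ may randomize and may use the whole past in choosing $\Delta_t$. A stationary policy $f$ always takes $\Delta_t=f(X_t)$.

Monotonic bounds from successive approximations were given by MACQUEEN [6] for discounted returns and, under conditions on the chain structure, by ODONI [9] for average returns. HASTINGS [4] gave related bounds for single-chain models. HORDIJK and TIJMS [5, theorem 5] proved that Odoni's bounds hold for every chain structure and also enclose the average return of the current policy. Their first proof lets a discount factor tend to 1. Their second uses the existence of an optimal stationary policy and the Cesàro limit of the powers of a stochastic matrix, and refers to Odoni for the monotonicity.

Shorter proofs are available from standard methods, and we know of two. One uses the telescoping sum familiar from the work of DERMAN [2] and ROSS [10], followed by a separate proof of monotonicity. The other iterates an order-preserving operator, as in GAUBERT and GUNAWARDENA [3, sections 2.2 and 2.3].

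Our proof shortens the first of these. The telescoping sum shows that modifying the rewards by a "potential" changes no average return. BOROS, ELBASSIONI, GURVICH and MAKINO [1, section 1.2] state it in this form and trace the transformation to Gallai; it is also the reward shaping of NG, HARADA and RUSSELL [8]. To study iteration $n$, the customary potential is the $n$-th approximation. We take the $(n+1)$-st, and then one estimate yields the whole theorem. The identity behind the estimate is the undiscounted form of the reward-balancing update of MUSTAFIN, PAKHAREV, OLSHEVSKY and PASCHALIDIS [7]. Our only claim to novelty is this arrangement of the proof, which we have not seen elsewhere.

None of the cited results is assumed below. After the definitions we prove the theorem, and in a closing remark we compare the proof with the two short ones just mentioned.

## DEFINITIONS

Starting from any real function $V_0$ on the states, define for $n=0,1,\dots$

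$$V_{n+1}(i)=\max_{a\in A(i)}\Big\{r(i,a)+\sum_j p_{ij}(a)V_n(j)\Big\},\qquad(1\le i\le N).\tag{1}$$

Let $F_n$ be the set of stationary policies $f$ such that $f(i)$ attains this maximum for every $i$. It is nonempty because the action sets are finite. Put

$$u_n^{*}=\min_j\{V_{n+1}(j)-V_n(j)\},\qquad u_n^{**}=\max_j\{V_{n+1}(j)-V_n(j)\}.$$

Let $E_{i,R}$ denote expectation under policy $R$ when $X_1=i$. The average return of $R$ and the maximal average return are

$$g(i,R)=\limsup_{m\to\infty}\frac1m\sum_{t=1}^m E_{i,R}\,r(X_t,\Delta_t),\qquad g(i)=\sup_R g(i,R),$$

where the supremum is over all policies.

## THE BOUNDS AND THEIR MONOTONICITY

**THEOREM** (Hordijk and Tijms). *In the finite model above, for any $V_0$ and any $n\ge0$,*

(a) $u_n^{*}\le g(i,f)\le g(i)\le u_n^{**}$ *for every state $i$ and every $f\in F_n$;*

(b) $u_n^{*}\le u_{n+1}^{*}$ *and* $u_{n+1}^{**}\le u_n^{**}$.

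*Proof.* Fix $n$ and $f\in F_n$, and define the modified reward

$$q(i,a)=r(i,a)+\sum_j p_{ij}(a)V_{n+1}(j)-V_{n+1}(i).$$

If the sum contained $V_n(j)$ in place of $V_{n+1}(j)$, then by (1) the right side would be at most $0$, and equal to $0$ for $a=f(i)$. Restoring $V_{n+1}(j)$ adds the weighted mean $\sum_j p_{ij}(a)\{V_{n+1}(j)-V_n(j)\}$, which lies between $u_n^*$ and $u_n^{**}$. Therefore

$$u_n^{*}\le q(i,f(i))\le\max_{a\in A(i)}q(i,a)\le u_n^{**},\qquad(1\le i\le N).\tag{2}$$

(a) Under any policy $R$, the conditional expectation of $V_{n+1}(X_{t+1})$ given $(X_t,\Delta_t)$ is $\sum_j p_{X_tj}(\Delta_t)V_{n+1}(j)$. So the terms added to $r$ telescope:

$$\sum_{t=1}^m E_{i,R}\,q(X_t,\Delta_t)=\sum_{t=1}^m E_{i,R}\,r(X_t,\Delta_t)+E_{i,R}V_{n+1}(X_{m+1})-V_{n+1}(i).\tag{3}$$

The last two terms are bounded in $m$, so $g(i,R)$ may be computed from $q$ instead of $r$. By (2), every modified reward is at most $u_n^{**}$, and every modified reward earned by $f$ is at least $u_n^*$. This gives the outer inequalities. The middle one holds by the definition of $g(i)$.

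(b) By (1), the maximum in (2) equals $V_{n+2}(i)-V_{n+1}(i)$, and (2) holds for every $i$. ∎

The same two formulas give a finite-horizon statement.

**COROLLARY.** *In the same model, let $s=\max_jV_{n+1}(j)-\min_jV_{n+1}(j)$. For every state $i$ and every $m\ge1$,*

$$u_n^*-\frac sm\;\le\;\frac1m\sum_{t=1}^m E_{i,R}\,r(X_t,\Delta_t)\;\le\;u_n^{**}+\frac sm.$$

*The upper bound holds for every policy $R$. The lower bound holds for every policy $R$ that uses only actions attaining the maximum in (1) for this $n$.*

*Proof.* Each maximizing action in a state $j$ is $f(j)$ for some $f\in F_n$, so the lower estimate in (2) applies to it. The upper estimate applies to all actions. Now divide (3) by $m$ and use $|E_{i,R}V_{n+1}(X_{m+1})-V_{n+1}(i)|\le s$. ∎

In particular, the theorem also holds when average returns are defined by the lower limit.

*Remark.* Unlike the proofs in reference 5, the argument needs no discounted model, no limit theory of Markov chains and no existence theorem for optimal policies. To compare it with the two short proofs, write (1) as $V_{n+1}=TV_n$. Let $T_f$ be the corresponding operator when the actions are fixed by $f$, and let $P(f)$ be the transition matrix of $f$.

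The telescoping proof has three steps:

1. Bound $r(i,a)+\sum_jp_{ij}(a)V_n(j)-V_n(i)$ above by $u_n^{**}$, and below by $u_n^*$ when $a=f(i)$.
2. Sum over time to obtain (a).
3. Return to the recursion to obtain (b). This is done either from the order properties of $T$, or by choosing a second policy $f'\in F_{n+1}$ and showing that
$$P(f)(V_{n+1}-V_n)\le V_{n+2}-V_{n+1}\le P(f')(V_{n+1}-V_n).$$

We keep step 2. The estimate (2), which costs about as much as step 3 alone, replaces both steps 1 and 3.

The operator proof first checks that $T$ and $T_f$ preserve order and commute with the addition of constants, which gives (b). Induction then gives $T^mV_n\le V_n+mu_n^{**}$ and $T_f^mV_n\ge V_n+mu_n^*$. These are statements about iterates. To reach (a), one must still identify $T_f^mV_n$ with the $m$-period return of $f$ with terminal reward $V_n$, and show that $T^mV_n$ dominates the corresponding return of every history-dependent policy. That is the finite-horizon theorem of dynamic programming. Here the identity (3) takes the place of that theorem and of the inductions.

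The saving over these two proofs is modest, since both are already brief. What remains is one estimate and one telescoping sum, and part (b) needs no computation of its own.
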